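\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rn}[1]{\|#1\|_{[n]}}

\title{Optimal Learning Rates for Holomorphic Maps\\ under Arbitrary Output Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of a Banach-valued holomorphic map of infinitely many variables from $m$
i.i.d.\ evaluations, a basic model of operator learning. When the anisotropy sequence is
$p$-summable, the optimal rate for Hilbert-valued outputs is $m^{1/2-1/p}$ up to logarithms. For a
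general output norm only $m^{1-1/p}$ has been available, even after the outputs are discretized.
We show that the answer is a third exponent. For every norm on a $d$-dimensional space we obtain
the rate $m^{1/(2-p)-1/p+\epsilon}$, with a factor polylogarithmic in $d$ and with no assumption
of type, cotype or convexity. We prove that no smaller exponent is compatible with a
polylogarithmic dependence on $d$. For the maximum norm we determine the minimax rate, up to
$m^\epsilon$, throughout the range $m^\epsilon\le\log d\le m$. The upper bound rests on a result
for arbitrary bounded dictionaries, in which the error is measured by a Rademacher sum of
residuals.
\end{abstract}

\section{Introduction}
Learning a map whose values are functions is a central task in scientific machine learning
\cite{BFN}. Given a Banach space $\cY$ and a map $f:[-1,1]^{\mathbb N}\to\cY$, the learner observes
$f$ at $m$ independent random inputs and returns $\hat f$. Its error is the Bochner norm
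\[
\|\hat f-f\|_{L_2}:=\big(\E_X\|\hat f(X)-f(X)\|_{\cY}^2\big)^{1/2}.
\]
Solution maps of many parametric differential equations are holomorphic, with the influence of the
variables described by a sequence $b\in\ell_p$, $0<p<1$ \cite{CDS,CCS}. If $\cY$ is a Hilbert
space, the optimal worst-case recovery rate is $m^{1/2-1/p}$, and i.i.d.\ samples attain it up to
logarithms \cite{ADM1,ADM2}. See \cite{HWZ} for recent minimax theory between Hilbert spaces.

Many natural errors are not Hilbertian, such as the maximum of a field over a mesh or the operator
norm of a matrix. There have been two obstacles to a theory for such outputs.

The first concerns upper bounds. The Hilbertian analysis relies on Parseval's identity, and the
known substitutes lose a power of $m$:
\begin{enumerate}\itemsep0pt
\item For a general Banach space and known $b$, the rate of \cite{ABDM} is $m^{1-1/p}$ up to
logarithms. To our knowledge this is the best exponent available for a general norm.
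\item In \cite{ADM3} the prediction is decoded from finitely many coordinates. The rate is again
$m^{1-1/p}$, in the weaker Pettis norm, and $m^{3/2-1/p}$ in the Bochner norm. The authors state
that they do not believe the latter bound to be sharp.
\end{enumerate}
Replacing a $d$-dimensional norm by a Euclidean one does not remove the difficulty. It costs a
factor $\sqrt d$, which exceeds the whole gap once $d>m$.

The second obstacle concerns lower bounds. Those of \cite{ADM1,ADM3} reduce to a scalar problem, so
they give the Hilbert exponent whatever the norm. The mismatch between the Banach-valued upper and
lower bounds is recorded in \cite[Section~4.3]{ADM2}. It has thus been unknown what an arbitrary
output norm costs.

In the present work we answer this question for i.i.d.\ samples, among all bounds that depend
polylogarithmically on the output dimension. We first introduce a \textbf{Rademacher norm of the
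residual}, and show that $\ell_1$-bounded vector-valued linear models can be learned in it for
every dictionary of bounded functions, every input law and every output norm
(Theorem~\ref{thm:dict}). From this we derive the \textbf{learning rate
$m^{1/(2-p)-1/p+\epsilon}$ for arbitrary norms} (Theorem~\ref{thm:upper}), which improves on
$m^{1-1/p}$ by a power of $m$ for every $p\in(0,1)$. Finally, Theorem~\ref{thm:lower} gives a
\textbf{matching lower bound}. The optimal exponent therefore lies strictly between the two that
were previously in question.

\section{Background}
Let $U=[-1,1]^{\mathbb N}$ and let $\varrho$ be the uniform product measure on $U$. The space $\cY$
is a real Banach space, complexified with the norm
$\|v+iw\|=\sup_t\|v\cos t-w\sin t\|$. We write $\ell_\infty^d$ for $\R^d$ with the maximum norm.
Independent random signs are denoted $\varepsilon_i$. For a sample $X_1,\dots,X_n$ we write
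$P_nh=\frac1n\sum_ih(X_i)$ and $Ph=\E h(X)$.

{\bf Holomorphic Maps (\cite{CCS,ADM1}):}
For $\rho\ge1$ let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|\le\rho\}$. For a nonnegative sequence
$b$, put
\[
\mathcal R(b)=\bigcup\Big\{\prod_j\mathcal E_{\rho_j}\ :\
\sum_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)b_j\le1\Big\}.
\]
The class $\cH(b;\cY)$ consists of the continuous maps $f:U\to\cY$ that extend holomorphically to
$\mathcal R(b)$ with norm at most $1$ there.

{\bf Legendre Expansions:}
For a finitely supported multi-index $\nu$, let $\Psi_\nu$ be the tensor Legendre polynomial,
normalized in $L_2(\varrho)$. The coefficients of a map $h$ are $h_\nu=P(h\Psi_\nu)$. We use the
weights
\[
u_\nu:=\prod_j(1+\nu_j)\ \ge\ \prod_j\sqrt{2\nu_j+1}=\|\Psi_\nu\|_\infty .
\]

{\bf Learning Methods:}
A learning method is a measurable, possibly randomized, rule that maps $(X_i,f(X_i))_{i\le m}$ to a
predictor $\hat f$, where the $X_i$ are i.i.d.\ with law $\varrho$. The minimax risk is
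\[
\mathfrak R_m(p;\cY):=\sup_{\|b\|_p\le1}\ \inf_{\hat f}\ \sup_{f\in\cH(b;\cY)}
\E\|\hat f-f\|_{L_2}.
\]
Thus the labels are noiseless, the input law is known, and the target is fixed before the sample is
drawn. We do not study worst-case widths, in which one sample must serve all targets at once.

{\bf Cotype:}
For $2\le q<\infty$, the cotype constant $C_q(V)$ of a normed space $V$ is the least $C$ such that
$(\sum_i\|v_i\|^q)^{1/q}\le C(\E\|\sum_i\varepsilon_iv_i\|^2)^{1/2}$ for all finite families in $V$.

\section{Learning in a Rademacher Norm}\label{sec:rad}
In this section the inputs have an arbitrary known law $\pi$, and $V$ is an arbitrary real normed
space of dimension $d$.

\begin{defn}
For a bounded measurable $V$-valued function $h$ and $X_1,\dots,X_n$ i.i.d.\ with law $\pi$, set
\[
\rn{h}:=\Big(\E\Big\|\sum_{i=1}^n\varepsilon_ih(X_i)\Big\|^2\Big)^{1/2}.
\]
\end{defn}

In a Hilbert space $\rn h=\sqrt n\,\|h\|_{L_2}$. In general the two sides can differ by powers of
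$n$, and it is $\rn h$ that controls Monte Carlo averages of $h$.

Fix measurable functions $\psi_1,\dots,\psi_N$ with values in $[-1,1]$, and let
\[
\cF=\Big\{\sum_jc_j\psi_j:c_j\in V\Big\},\qquad
\cF_A=\Big\{\sum_jc_j\psi_j:\sum_j\|c_j\|\le A\Big\}.
\]

\begin{theo}\label{thm:dict}
There is a universal constant $C$ with the following property. Let $n\ge2$, $A>0$,
$\delta\in(0,1)$ and $L_0=\log(enNd/\delta)$. There is a method that uses at most $CnL_0^2$
i.i.d.\ evaluations of a measurable $V$-valued map $F$ and returns $\hat g\in\cF$ such that,
whenever $g\in\cF_A$ and $\sup_x\|F(x)-g(x)\|\le A/n$,
\[
\rn{\hat g-g}\le CAL_0^4
\]
with probability at least $1-\delta$.
\end{theo}

\begin{rem}
The power mean inequality and the definition of cotype give
\begin{equation}\label{eq:cotype}
\|h\|_{L_2}\le C_q(V)\,n^{-1/q}\,\rn h .
\end{equation}
Theorem~\ref{thm:dict} therefore yields the prediction error $CC_q(V)AL_0^4n^{-1/q}$, without any
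modulus of convexity or smoothness.
\end{rem}

\begin{rem}
Any rule that fits the data within $\cF_A$ has a small bias in $\rn{\cdot}$. Averaging independent
fits need not reduce their fluctuation in this norm, as the example $V=\ell_1^d$ suggests. Our
method splits each fit into a part that is small in $\rn\cdot$ and a part that is small in a
Euclidean norm, and averages only the second. In each round the Euclidean error halves, while the
other error grows additively.
\end{rem}

\section{Learning Rate for Holomorphic Maps}
We return to the input law $\varrho$. Fix $p\in(0,1)$ and $B\ge1$, and put
\[
\kappa:=\frac1{p(1-p)},\qquad \gamma:=\frac{2-2p}{2-p},\qquad\text{so that}\qquad
-\frac\gamma p=\frac1{2-p}-\frac1p .
\]
We make two assumptions.
\begin{itemize}
\item[$1$.] For a known sequence $b$ with $\|b\|_p\le B$,
\begin{equation}\label{as:hol}
f\in\cH(b;\cY).\tag{HOL}
\end{equation}
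\item[$2$.] For a known subspace $V\subseteq\cY$ of dimension $d\ge1$,
\begin{equation}\label{as:dim}
\sup_{x\in U}\operatorname{dist}(f(x),V)\le m^{-\kappa}.\tag{DIM}
\end{equation}
\end{itemize}
Assumption \eqref{as:hol} is the standard one in \cite{ABDM,ADM1,ADM2}. Assumption \eqref{as:dim}
is automatic if $\cY=V$ is finite dimensional. Otherwise $V$ plays the role of a finite element
space or of the range of a decoder.

\begin{theo}\label{thm:upper}
Let $m\ge2$, $\epsilon>0$ and $L=\log(emd)$. There are learning methods such that the following
bounds hold for every $f$ satisfying \eqref{as:hol} and \eqref{as:dim}, with $C=C(p,B,\epsilon)$.
\begin{enumerate}
\item For every norm,
\[
\E\|\hat f-f\|_{L_2}\le C\,m^{\epsilon}\Big(\frac m{L^7}\Big)^{\frac1{2-p}-\frac1p}.
\]
\item For every $2\le q<\infty$,
\[
\E\|\hat f-f\|_{L_2}\le C\,C_q(V)\,L^{7/p}\,m^{1-\frac1q-\frac1p}.
\]
\item If $\cY=V=\ell_\infty^d$ with $d\ge3$, and $B=1$, then
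\[
\E\|\hat f-f\|_{L_2}\le C\,m^\epsilon\big(\sqrt{\log d}\;m^{-1/p}\big)^{\gamma}.
\]
\end{enumerate}
\end{theo}

For example, at $p=1/2$ the first part gives $m^{-4/3+\epsilon}$ up to logarithms, against the
earlier $m^{-1}$ and the Hilbert rate $m^{-3/2}$. The second part recovers the Hilbert exponent for
all norms of bounded cotype~$2$ constant.

\begin{rem}
Suppose that the outputs are approximated by known $d$-dimensional spaces with error $O(d^{-s})$
for some $s>0$. This holds, for instance, if $\cY=C([0,1]^k)$ and the outputs lie in a H\"older
ball. Then \eqref{as:dim} holds with $d$ polynomial in $m$, and the rate is
$m^{1/(2-p)-1/p+\epsilon}$ for every $\epsilon>0$, however small $s$ is.
\end{rem}

\begin{rem}
Knowledge of $b$ is not needed if $b$ is nonincreasing. In that case
$b_j\le\bar b_j:=Bj^{-1/p}$, so $\cH(b;\cY)\subseteq\cH(\bar b;\cY)$. Since $\bar b\in\ell_{p'}$ for
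all $p'>p$, we may apply the theorem to $(\bar b,p')$ and lose an arbitrarily small amount in the
exponent.
\end{rem}

\section{Lower Bound}
Our last theorem shows that the exponent $1/(2-p)$ belongs to the problem and not to our method.

\begin{theo}\label{thm:lower}
Let $p,\epsilon\in(0,1)$. There are $c>0$ and $m_0$, depending only on $p$ and $\epsilon$, such
that for all $m\ge m_0$ and all $d$ with $m^\epsilon\le\log d\le m$,
\[
\mathfrak R_m(p;\ell_\infty^d)\ \ge\ c\,\big(\sqrt{\log d}\;m^{-1/p}\big)^{\gamma}.
\]
\end{theo}

This matches the third part of Theorem~\ref{thm:upper} over the whole range, up to an arbitrarily
small power of $m$. When $\log d$ is of order $m$ the bound is of order $m^{1-1/p}$, so the
dependence on $d$ in Theorem~\ref{thm:upper} cannot be dropped. The other end of the range gives
the optimality of the first part.

\begin{cor}\label{cor:exp}
Call $a$ admissible if there are $c,C$ such that
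$\mathfrak R_m(p;V)\le C\log^c(2\dim V)\,m^{a-1/p}$ for all $m$ and all nonzero finite-dimensional
normed spaces $V$. The infimum of the admissible $a$ is $1/(2-p)$.
\end{cor}

\begin{proof}
Every $a>1/(2-p)$ is admissible by Theorem~\ref{thm:upper}. Conversely, let $a$ be admissible and
take $d=\lceil\exp(m^\epsilon)\rceil$ in Theorem~\ref{thm:lower}. Letting $m\to\infty$ gives
$a+c\epsilon\ge1/(2-p)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{rem}
Both bounds come from the same balance. The sample determines each Legendre coefficient to accuracy
about $m^{-1/p}$. Estimating $N$ coefficients therefore costs $\sqrt N\,m^{-1/p}$. Discarding the
rest costs $N^{1/2-1/p}$ in a Hilbert space, but $N^{1-1/p}$ in a general norm. In the latter case
the two costs meet at $N=m^{2/(2-p)}$. Accordingly, our estimator retains polynomially more
coefficients than it has samples.
\end{rem}

\section{Conclusion}
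We have determined the optimal exponent for learning holomorphic maps from i.i.d.\ samples under an
arbitrary output norm, when the output dimension may enter only polylogarithmically. It is
$1/(2-p)-1/p$, and the maximum norm is a worst case.

Several questions remain. The lower bound uses a dimension that is superpolynomial in $m$, and we do
not know whether a better exponent holds for all norms when $d$ is polynomial in $m$. We have not
optimized the logarithms or the factor $m^\epsilon$, and we make no claim about running time or
about noisy labels.

\appendix

\section{Proof of Theorem \ref{thm:dict}}
\paragraph{Sketch of Proof.}
We first show that any rule fitting $n$ observations within $\cF_A$ has bias of order $A$ in
$\rn\cdot$, up to logarithms. By duality this reduces to a Monte Carlo estimate in $V^*$, and the
Rademacher norm is chosen so that its norming functionals satisfy that estimate. We then remove the
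variance by an iteration in a Euclidean norm. In this appendix $C$ is universal. The standard facts
(F1)--(F6) are stated in Appendix~\ref{sec:aux}.

\subsection{Bounding the Bias}
The first lemma is a version, for Hoeffding decompositions, of Pisier's logarithmic bound on the
Rademacher projection \cite{Pisier}. The use of Markov's inequality for such projections is also
known; see \cite{EI}.

\begin{lma}\label{lma:proj}
Let $W$ be a $d$-dimensional normed space, let $Z_1,\dots,Z_n$ be independent, and let
$\Xi=\Xi(Z_1,\dots,Z_n)$ be $W$-valued with $\E\Xi=0$ and $\E\|\Xi\|^2\le1$. Then
\[
\Big\|\sum_i\E[\Xi\mid Z_i]\Big\|_{L_2(W)}\le C\log^2(2d).
\]
\end{lma}

\begin{proof}
Let $\E_i$ integrate out $Z_i$. For $t\in[0,1]$ the operator
$T_t=\prod_i(t\,\mathrm{Id}+(1-t)\E_i)$ is a contraction of $L_2(W)$. We have
$T_t\Xi=\sum_kt^k\Xi_k$, where $\Xi_k$ is the Hoeffding component of order $k$, and
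$\Xi_1=\sum_i\E[\Xi\mid Z_i]$.

By John's theorem there is a Euclidean norm with $\|w\|\le|w|\le\sqrt d\,\|w\|$. The $\Xi_k$ are
orthogonal for the corresponding $L_2$ norm. Put $l=\lceil\log_2(2d)\rceil$. For $t\le1/2$,
\[
\Big\|\sum_{k>l}t^k\Xi_k\Big\|_{L_2(W)}\le2^{-l}(\E|\Xi|^2)^{1/2}\le2^{-l}\sqrt d\le1 .
\]
Hence $Q(t)=\sum_{k\le l}t^k\Xi_k$ has norm at most $2$ on $[0,1/2]$. Applying Markov's inequality
(F3) after composing with a linear functional gives $\|\Xi_1\|=\|Q'(0)\|\le8l^2$.
\end{proof}

\begin{lma}\label{lma:bias}
Let $F$ and $g$ be as in Theorem~\ref{thm:dict}. Let $\tilde g\in\cF_A$ be a measurable function of
$X_1,\dots,X_n$ with $\|\tilde g(X_i)-F(X_i)\|\le A/n$ for all $i$. Then
\[
\rn{\E\tilde g-g}\le\Delta:=CA\log^2(2d)\sqrt{\log(2N)} .
\]
\end{lma}

\begin{proof}
Let $S$ be a linear functional on $\cF$ with $|S(h)|\le\rn h$. It suffices to show that
$\E S(\tilde g-g)\le\Delta$. By the Hahn--Banach theorem there is a $V^*$-valued function $\Xi$ of
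the variables $Z_i=(\varepsilon_i,X_i)$ with $\E\|\Xi\|^2\le1$ and
\[
S(h)=\E\Big\langle\Xi,\sum_i\varepsilon_ih(X_i)\Big\rangle\qquad(h\in\cF).
\]
Average $\Xi$ over permutations of the $Z_i$, and take its odd part under
$\varepsilon\mapsto-\varepsilon$. Neither operation changes $S$ or increases the norm. We then have
$\E\Xi=0$ and $\E[\Xi\mid Z_i]=\varepsilon_i\phi(X_i)$ for a single function $\phi$. Therefore
\begin{equation}\label{eq:phi}
S(h)=nP\langle\phi,h\rangle,\qquad P\|\phi\|\le1,\qquad
\Big(\E\Big\|\sum_i\varepsilon_i\phi(X_i)\Big\|^2\Big)^{1/2}\le C\log^2(2d),
\end{equation}
where the last bound is Lemma~\ref{lma:proj}.

Write $\tilde g-g=\sum_jc_j\psi_j$ with $\sum_j\|c_j\|\le2A$. Then
\[
S(\tilde g-g)=\sum_j\big\langle n(P-P_n)(\psi_j\phi),c_j\big\rangle
+\sum_i\big\langle\phi(X_i),(\tilde g-g)(X_i)\big\rangle .
\]
Since $\|(\tilde g-g)(X_i)\|\le2A/n$, the second sum has expectation at most $2A$. The first sum is
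at most $2A\max_j\|n(P-P_n)(\psi_j\phi)\|$. We symmetrize, and then apply (F2) and the contraction
principle conditionally on the inputs:
\[
\E\max_j\|n(P-P_n)(\psi_j\phi)\|
\le2\,\E\max_j\Big\|\sum_i\varepsilon_i\psi_j(X_i)\phi(X_i)\Big\|
\le C\sqrt{\log(2N)}\Big(\E\Big\|\sum_i\varepsilon_i\phi(X_i)\Big\|^2\Big)^{1/2}.
\]
The claim follows from \eqref{eq:phi}.
\end{proof}

\subsection{Bounding the Variance}
Fix a Euclidean norm on $V$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$, and put $|h|_n=(nP|h|^2)^{1/2}$.
This is a Hilbert norm on $\cF$ modulo null functions, and $\rn h\le|h|_n$. Define
\[
\mathcal K(\lambda,r):=\{z+w:\ z,w\in\cF,\ \rn z\le\lambda,\ |w|_n\le r\}.
\]

\begin{lma}\label{lma:step}
Let $g_0\in\cF$ and $\lambda,r\ge0$ be given with $g-g_0\in\mathcal K(\lambda,r)$, and let
$k\ge16$. From $kn$ fresh evaluations of $F$ one can compute $g_1\in\cF$ such that
$g-g_1\in\mathcal K(\lambda+\Delta,r/2)$ with probability at least $1-e^{-k/32}$.
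\end{lma}

\begin{proof}
Given a batch of $n$ observations, consider the pairs $(\tilde g,\tilde w)\in\cF_A\times\cF$ with
\[
\max_i\|\tilde g(X_i)-F(X_i)\|\le A/n,\qquad|\tilde w|_n\le r,\qquad
\rn{\tilde g-g_0-\tilde w}\le\lambda .
\]
Their coefficient vectors form a closed convex set, which by assumption contains a pair with
$\tilde g=g$. Choose its element of least Euclidean norm. This is a measurable rule. (If the rule
is run on an empty set, it returns zero.)

Apply the rule to $k$ independent batches, let $\bar w$ be the average of the $k$ resulting copies
of $\tilde w$, and set $g_1=g_0+\bar w$. Then
\[
g-g_1=\big[(g-\E\tilde g)+\E(\tilde g-g_0-\tilde w)\big]+\big[\E\tilde w-\bar w\big].
\]
The first bracket has $\rn\cdot$ norm at most $\Delta+\lambda$, by Lemma~\ref{lma:bias} and
convexity. For the second, $\E|\bar w-\E\tilde w|_n\le r/\sqrt k\le r/4$. Changing one batch changes
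$|\bar w-\E\tilde w|_n$ by at most $2r/k$. By the bounded differences inequality, this quantity
exceeds $r/2$ with probability at most $e^{-k/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
We have $g\in\mathcal K(0,A\sqrt{nd})$. Starting from $g_0=0$, apply Lemma~\ref{lma:step}
$J=\lceil\log_2\sqrt{nd}\rceil$ times, each time conditionally on the earlier rounds, with
$k=\lceil32\log(eJ/\delta)\rceil$. This uses $Jkn\le CnL_0^2$ evaluations. With probability at least
$1-\delta$ the result satisfies $g-\hat g\in\mathcal K(J\Delta,A)$. On that event
$\rn{g-\hat g}\le J\Delta+A\le CAL_0^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\paragraph{Sketch of Proof.}
Coefficients known to accuracy $\eta$ leave a residual of $\ell_1$ norm about $\eta^{1-p}$.
Theorem~\ref{thm:dict} turns this into a bound on the Rademacher norm, and Monte Carlo then gives
the coefficients to accuracy about $\eta^{1-p}/n$. Iterating leads to $\eta\approx n^{-1/p}$. A last
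Monte Carlo step produces the predictor. Repeated Monte Carlo estimation of residuals is a known
device in scalar approximation; see \cite{Krieg}.

Fix $s=\max\{2,2/\epsilon\}$ and $\alpha=6+\log_2s$. In this appendix constants depend only on $p$,
$B$ and $\epsilon$. Lemma~\ref{lma:coef} provides known numbers $\beta_\nu$ with
\begin{equation}\label{eq:beta}
\|f_\nu\|\le\beta_\nu,\qquad\sum_\nu u_\nu^\alpha\beta_\nu^p\le C .
\end{equation}
Consequently, for every $\tau>0$,
\begin{equation}\label{eq:headtail}
\sum_{\beta_\nu\ge\tau}u_\nu^\alpha\le C\tau^{-p},\qquad
\sum_{\beta_\nu<\tau}u_\nu\beta_\nu\le C\tau^{1-p}.
\end{equation}
In particular the Legendre series of $f$ converges uniformly, and by continuity its sum is $f$.

\subsection{Reduction to a Finite Dictionary}
Let $\Lambda=\{\nu:\beta_\nu\ge m^{-\kappa}\}$. By \eqref{eq:headtail},
\[
|\Lambda|\le\sum_{\nu\in\Lambda}u_\nu\le Cm^{1/(1-p)},\qquad
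\sum_{\nu\notin\Lambda}u_\nu\beta_\nu\le Cm^{-1/p}.
\]
Let $F(x)$ be a nearest point to $f(x)$ in $V$, chosen by a fixed Borel rule. The learner can
evaluate $F$ at the sample points, and $\sup\|F-f\|\le m^{-\kappa}$. Hence
$\|F_\nu-f_\nu\|\le m^{-\kappa}$, and so
\[
\|F_\nu\|\le\min\{2,2\beta_\nu\}\qquad(\nu\in\Lambda).
\]
Put $\bar F=\sum_{\nu\in\Lambda}F_\nu\Psi_\nu$. Since $\kappa=1/p+1/(1-p)$,
\begin{equation}\label{eq:trunc}
\sup\|F-\bar F\|\le m^{-\kappa}+m^{-\kappa}\sum_{\nu\in\Lambda}u_\nu
+\sum_{\nu\notin\Lambda}u_\nu\beta_\nu\le Cm^{-1/p}.
\end{equation}
We shall use the following consequence of (F1). For bounded $h$ and a bounded scalar function $w$,
\begin{equation}\label{eq:mc}
\E\|(P_n-P)(wh)\|^2\le\frac4{n^2}\,
\E\Big[\max_iw(X_i)^2\ \E_\varepsilon\Big\|\sum_i\varepsilon_ih(X_i)\Big\|^2\Big].
\end{equation}

\subsection{Bounding the Rademacher Norm of the Residual}
Call $z\in V^\Lambda$ \emph{$\eta$-accurate} if $\|z_\nu-F_\nu\|\le\eta u_\nu$ for all
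$\nu\in\Lambda$. A \emph{polynomial} will mean a combination of $(\Psi_\nu)_{\nu\in\Lambda}$ with
coefficients in $V$.

\begin{lma}\label{lma:refine}
There is a constant $C_1\ge1$ with the following property. Let $2\le n\le m$, let
$\eta\ge n^{-1/p}$, and let an $\eta$-accurate $z$ be given. From $CnL^2$ fresh samples one can
compute a polynomial $\hat h$ and $z'\in V^\Lambda$ such that, with probability at least
$1-2m^{-2/p}$,
\[
\rn{F-\hat h}\le C_1L^4\eta^{1-p}\qquad\text{and}\qquad
z'\text{ is }\big(C_1L^4\eta^{1-p}/n\big)\text{-accurate}.
\]
\end{lma}

\begin{proof}
Put $\tilde z_\nu=z_\nu$ if $\|z_\nu\|>2\eta u_\nu$, and $\tilde z_\nu=0$ otherwise. In both cases
$\|\tilde z_\nu-F_\nu\|\le\min\{3\eta u_\nu,\|F_\nu\|\}$. By \eqref{eq:beta},
\[
\sum_{\nu\in\Lambda}u_\nu\|\tilde z_\nu-F_\nu\|
\le\sum_\nu u_\nu(3\eta u_\nu)^{1-p}(2\beta_\nu)^p\le C'\eta^{1-p}=:A .
\]
We have $A/n\ge C'n^{-1/p}$. Taking $C'$ large enough, \eqref{eq:trunc} gives
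$\sup\|F-\bar F\|\le A/n$.

Let $h_0=\sum_{\nu\in\Lambda}\tilde z_\nu\Psi_\nu$. For the dictionary
$(\Psi_\nu/u_\nu)_{\nu\in\Lambda}$ we have shown that $\bar F-h_0\in\cF_A$. Apply
Theorem~\ref{thm:dict} to the observed map $F-h_0$ with $\delta=m^{-2/p}$, so that $L_0\le CL$, and
set $\hat h=h_0+\hat g$. Since $\rn{F-\bar F}\le A$, with probability at least $1-\delta$ we have
$\rn{F-\hat h}\le R:=CAL^4$.

Condition on such an $\hat h$. On a fresh batch of size $n$, the vector
$\hat h_\nu+P_n((F-\hat h)\Psi_\nu)$ has mean $F_\nu$. By \eqref{eq:mc} and Chebyshev's inequality,
it is within $r_\nu=4u_\nu R/n$ of $F_\nu$ with probability at least $3/4$. We now use the metric
median of \cite{HS}. Draw $k=\lceil8\log(|\Lambda|/\delta)\rceil\le CL$ batches, and let $z'_\nu$ be
the first of the $k$ estimates that lies within $2r_\nu$ of more than half of them (or zero if there
is none). By Hoeffding's inequality, with probability at least $1-e^{-k/8}$ more than half of the
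estimates are within $r_\nu$ of $F_\nu$. In that case $\|z'_\nu-F_\nu\|\le3r_\nu$. A union bound
over $\Lambda$ finishes the proof.
\end{proof}

\subsection{From the Rademacher Norm to the Prediction Error}
\begin{lma}\label{lma:final}
Let $\hat h$ be a fixed polynomial, let $\tau\ge m^{-\kappa}$, and put
$\Gamma=\{\nu:\beta_\nu\ge\tau\}$. From $n\le m$ fresh samples define
\[
\tilde f=\sum_{\nu\in\Gamma}\Big(\hat h_\nu+P_n\big((F-\hat h)\Psi_\nu\big)\Big)\Psi_\nu .
\]
Then
\[
\E\|\tilde f-f\|_{L_2}\le Cm^{\epsilon/2}\,\tau^{-p/2}\,\frac{\rn{F-\hat h}}n+C\tau^{1-p}.
\]
\end{lma}

\begin{proof}
Let $K(x',x)=\sum_{\nu\in\Gamma}\Psi_\nu(x')\Psi_\nu(x)$. Then
\[
\tilde f(x)-f(x)=(P_n-P)\big(K(\cdot,x)(F-\hat h)\big)
+\sum_{\nu\in\Gamma}(F_\nu-f_\nu)\Psi_\nu(x)-\sum_{\nu\notin\Gamma}f_\nu\Psi_\nu(x).
\]
By \eqref{eq:headtail}, the $L_2$ norms of the last two terms add up to at most
$C\tau^{-p}m^{-\kappa}+C\tau^{1-p}\le C\tau^{1-p}$.

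For the first term, Lemma~\ref{lma:hyper} gives, for every $x'$,
\[
\|K(x',\cdot)\|_{L_s}^2\le\sum_{\nu\in\Gamma}u_\nu^{\alpha-2}\Psi_\nu(x')^2
\le\sum_{\nu\in\Gamma}u_\nu^\alpha\le C\tau^{-p}.
\]
Thus, for every value of the sample,
\[
\int\max_iK(X_i,x)^2\,d\varrho(x)\le\Big(\sum_i\|K(X_i,\cdot)\|_{L_s}^s\Big)^{2/s}
\le Cn^{2/s}\tau^{-p}.
\]
Apply \eqref{eq:mc} with $w=K(\cdot,x)$ and integrate over $x$. The expected squared $L_2$ norm of
the first term is at most $Cn^{2/s}\tau^{-p}\rn{F-\hat h}^2/n^2$, and $1/s\le\epsilon/2$.
\end{proof}

\subsection{The Learning Rate}
\begin{proof}[Proof of parts 1 and 2]
Let $n=\lfloor m/(C_2L^3)\rfloor$ with $C_2$ large, and let $\eta_*=(C_1L^4/n)^{1/p}$. If $n<2$ or
$\eta_*>1$, then $m\le CL^7$. The zero predictor, whose error is at most $1$, then satisfies both
bounds. Otherwise
\[
n^{-1/p}\le\eta_*\le C(L^7/m)^{1/p}.
\]
The vector $z=0$ is $\eta_0$-accurate with $\eta_0=2$. Apply Lemma~\ref{lma:refine} repeatedly,
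with $\eta_{t+1}=C_1L^4\eta_t^{1-p}/n$. Since
\[
\eta_t/\eta_*=(2/\eta_*)^{(1-p)^t},
\]
we always have $\eta_t\ge\eta_*$, and $\eta_t\le2\eta_*$ after at most $C\log m$ steps. One more
step yields a polynomial $\hat h$ with
\begin{equation}\label{eq:good}
\rn{F-\hat h}\le C_1L^4(2\eta_*)^{1-p}\le2n\eta_* ,
\end{equation}
outside an event of probability at most $Cm^{-2/p}\log m\le Cm^{-1/p}$. These steps and one further
batch use at most $CnL^3$ samples, which is at most $m$ if $C_2$ is large.

For part 1, apply Lemma~\ref{lma:final} with $\tau=\eta_*^{2/(2-p)}$. This is allowed because
$\eta_*\ge m^{-1/p}$ and $2/(2-p)\le1/(1-p)$. We have $\eta_*\tau^{-p/2}=\tau^{1-p}=\eta_*^\gamma$.
On the event \eqref{eq:good}, the conditional expected error of $\tilde f$ is therefore at most
$Cm^{\epsilon}(L^7/m)^{\gamma/p}$.

For part 2, take $\tilde f=\hat h$. On the event \eqref{eq:good}, inequality \eqref{eq:cotype}
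gives
\[
\|\hat h-f\|_{L_2}\le2C_q(V)n^{1-1/q}\eta_*+m^{-\kappa}\le C\,C_q(V)L^{7/p}m^{1-1/q-1/p}.
\]
In both cases return $\hat f(x)=\tilde f(x)/\max\{1,\|\tilde f(x)\|\}$. Since $\|f(x)\|\le1$, this
at most doubles the pointwise error and bounds it by $2$. The failure event thus contributes at
most $Cm^{-1/p}$.
\end{proof}

\begin{proof}[Proof of part 3]
Here $F=f=(f^t)_{t\le d}$ with $f^t\in\cH(b;\R)$. We may assume $m\ge6$. Let
$n=\lfloor m/2\rfloor$, and choose $p'\in(p,1)$ with $1/p-1/p'\le\epsilon/4$. Apply the scalar
method of (F6) to each coordinate, using the same $n$ inputs. All $d$ errors in $L_2$ are bounded by
one random variable $Z$ with $\E Z\le Cn^{1/2-1/p'}$.

Define $\hat h$ by keeping the Legendre coefficients of these estimates for $\nu\in\Lambda$ and
clipping them to $[-\beta_\nu,\beta_\nu]$. The coordinates $e^t$ of $e=\bar F-\hat h$ satisfy
$|e^t_\nu|\le2\beta_\nu$ and $\sum_\nu(e^t_\nu)^2\le Z^2$. As in \cite{KU}, we use weighted
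features. Put $a_\nu=\min\{1,n\beta_\nu^p\}$ and
$\Phi(x)=(\sqrt{a_\nu}\,\Psi_\nu(x))_{\nu\in\Lambda}$. By \eqref{eq:beta},
\[
\sum_{\nu\in\Lambda}\frac{(e_\nu^t)^2}{a_\nu}
\le Z^2+\frac4n\sum_{\beta_\nu<n^{-1/p}}\beta_\nu^{2-p}\le Z^2+Cn^{1-2/p}.
\]
Moreover $\|\Phi(x)\|_2^2\le Cn$ and $P(\Phi\Phi^\top)\preceq I$. For fresh inputs, (F5) gives
$\E\|\sum_i\Phi(X_i)\Phi(X_i)^\top\|\le Cn\log m$. Conditionally on the first sample, (F2) now
yields
\[
\rn e^2\le C\log d\ \E\max_t\sum_ie^t(X_i)^2\le C(\log d)(n\log m)\big(Z^2+n^{1-2/p}\big).
\]
Put $\eta=\sqrt{\log d}\,m^{-1/p}$. Together with \eqref{eq:trunc}, the last display implies
$\E\rn{F-\hat h}/n\le Cm^{\epsilon/2}\eta$. Lemma~\ref{lma:final}, applied to the other $n$ samples
with $\tau=\eta^{2/(2-p)}\ge m^{-\kappa}$, gives the expected error $Cm^\epsilon\eta^\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
Each output coordinate will be a random linear function with more than $m$ coefficients, plus a
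polynomial with an unknown sign. The polynomial is small in $L_2$, so the linear part hides its
sign, but it is large on one orthant. Different coordinates use different orthants, and the maximum
norm selects the orthant of the test point.

Throughout, $m$ is large in terms of $p$ and $\epsilon$, and $M=14400\,m$. The first lemma is a
standard estimate of the kind introduced by Kashin \cite{Kashin}.

\begin{lma}\label{lma:kashin}
Let $G$ be an $m\times M$ matrix with independent entries uniform on $[-1,1]$. With probability at
least $0.9$, every $v\in\R^m$ can be written as $v=Gh$ with $\|h\|_\infty\le6\|v\|_2/M$.
\end{lma}

\begin{proof}
Let $G_j$ be the columns. For a unit vector $w$, the variable $\langle G_j,w\rangle$ has second
moment $1/3$ and fourth moment at most $1/3$. H\"older's inequality gives
$\E|\langle G_j,w\rangle|\ge1/3$. By (F1),
\[
\E\sup_{\|w\|_2\le1}\sum_j\big(\E|\langle G_j,w\rangle|-|\langle G_j,w\rangle|\big)
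\le2\,\E\Big\|\sum_j\varepsilon_jG_j\Big\|_2\le2\sqrt{Mm}.
\]
The supremum is nonnegative, so with probability at least $0.9$ it is at most
$20\sqrt{Mm}=M/6$. In that case $\|G^\top w\|_1\ge M\|w\|_2/6$ for all $w$. The left side is the
support function of $G[-1,1]^M$, so this set contains the Euclidean ball of radius $M/6$.
\end{proof}

\begin{lma}\label{lma:shift}
Let $\mu(\theta)=\prod_{j\le M}\cos^2(\pi\theta_j/2)\mathbf 1\{|\theta_j|\le1\}$, a probability
density on $\R^M$. If $\|h\|_\infty\le1/4$, then
$\int\min\{\mu(\theta),\mu(\theta+h)\}\,d\theta\ge\frac12e^{-4\|h\|_2^2}$.
\end{lma}

\begin{proof}
The function $\chi(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$ has $\|\chi\|_2=1$ and
$\|\chi'\|_2^2=\pi^2/4$. Hence
\[
\int\chi(t)\chi(t+h_j)\,dt=1-\tfrac12\|\chi-\chi(\cdot+h_j)\|_2^2\ge1-\pi^2h_j^2/8\ge e^{-2h_j^2}.
\]
Multiply over $j$, and use $\int\min\{\mu,\mu'\}\ge\frac12(\int\sqrt{\mu\mu'})^2$ for probability
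densities $\mu,\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Put $\ell=\log d$ and $r=\lceil3/\epsilon\rceil$. Let $c_0=c_0(p)\in(0,1)$ be
fixed below. Let $k$ be the least positive integer such that $N:=k^r$ satisfies
\begin{equation}\label{eq:N}
N^{1/2-1/p}\,m^{1/p}\le c_0\sqrt\ell .
\end{equation}
Up to constants depending on $p$ and $\epsilon$,
\begin{equation}\label{eq:size}
N\asymp\big(m^{1/p}/\sqrt\ell\big)^{2p/(2-p)},\qquad
N^{1-1/p}\asymp\big(\sqrt\ell\,m^{-1/p}\big)^\gamma .
\end{equation}
As $1\le\ell\le m$, we have $m\le N\le Cm^2$. Hence $k\to\infty$ and $k\le Cm^{2\epsilon/3}$. Since
$\ell\ge m^\epsilon$, for large $m$ we get $2^{rk}\le e^{\ell/2}$, and so
$D:=\lfloor d/2^{rk}\rfloor\ge\lfloor e^{\ell/2}\rfloor$.

\emph{The prior.} Divide the first $rk$ input variables into blocks
$x^{(1)},\dots,x^{(r)}\in[-1,1]^k$, and let $x^{(0)}$ denote the next $M$ variables. Set
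$b_j=(2rk)^{-1/p}$ on the first $rk$ variables, $b_j=(2M)^{-1/p}$ on the next $M$, and $b_j=0$
afterwards. Then $\|b\|_p=1$. Put
\[
a_0=(2M)^{-1/p},\qquad a_1=(2rk)^{-r/p}=(2r)^{-r/p}N^{-1/p},
\]
and for $\omega=(\omega_1,\dots,\omega_r)\in(\{\pm1\}^k)^r$ let
$Q_\omega(x)=\prod_{l=1}^r\langle\omega_l,x^{(l)}\rangle$.

Assign $D$ output coordinates to each $\omega$, and set the remaining coordinates to zero. If
coordinate $t$ is assigned to $\omega$, let
\[
f^t(x)=\tfrac14\big(a_0\langle\theta_t,x^{(0)}\rangle+a_1\sigma_tQ_\omega(x)\big).
\]
Here $\theta_t$ has density $\mu$, $\sigma_t$ is a random sign, and all these variables are
independent. For $z\in\mathcal R(b)$ we have $\sum_jb_j|z_j|\le1+\|b\|_1\le2$. Thus
$|a_0\langle\theta_t,z^{(0)}\rangle|\le2$, and $|a_1Q_\omega(z)|\le(2/r)^r\le2$ by the
arithmetic--geometric mean inequality. Every realization of $f$ therefore lies in
$\cH(b;\ell_\infty^d)$.

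\emph{A good event for the inputs.} Let $X$ be an independent test point, and let $\omega$ be the
sign pattern of its first $rk$ variables. Let $G$ have rows $X_i^{(0)}$, and put
$v=(Q_\omega(X_i))_{i\le m}$. Since $\omega$ is independent of the sample,
$\E\|v\|_2^2=m(k/3)^r\le mN$. With probability at least $0.8$, both $\|v\|_2^2\le10mN$ and the
conclusion of Lemma~\ref{lma:kashin} hold. On this event there is a vector $h$ with
\begin{equation}\label{eq:h}
a_0Gh=2a_1v,\qquad
\|h\|_\infty\le\frac{12a_1\sqrt{10mN}}{a_0M}\le C_*\frac{N^{1/2-1/p}m^{1/p}}{\sqrt M},
\end{equation}
where $C_*=C_*(p)\ge1$. Choose the solution of least Euclidean norm. It is a measurable function of
the sample inputs and of $\omega$. Take $c_0=1/(4C_*)$. By \eqref{eq:N} and $\ell\le M$,
\[
\|h\|_\infty\le1/4,\qquad\|h\|_2^2\le\ell/16,\qquad a_0\|h\|_2\le CN^{1/2-1/p}.
\]
The vector $X^{(0)}$ is independent of $h$. By Chebyshev's inequality,
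$a_0|\langle h,X^{(0)}\rangle|\le2a_0\|h\|_2$ except with probability $0.1$. By Hoeffding's
inequality,
\[
Q_\omega(X)=\prod_l\|X^{(l)}\|_1\ge(k/4)^r
\]
except with probability $re^{-k/8}\le0.05$. Define $\zeta:=a_1(k/4)^r/8\asymp N^{1-1/p}$. For large
$m$ we have $2a_0\|h\|_2\le8\zeta$. We conclude that, with probability at least $0.65$, the vector
$h$ exists and
\begin{equation}\label{eq:gap}
\tfrac14\big|2a_1Q_\omega(X)-a_0\langle h,X^{(0)}\rangle\big|\ge2\zeta .
\end{equation}

\emph{One coordinate.} Fix sample inputs and a test point in this event, and a coordinate $t$
assigned to $\omega$. By \eqref{eq:h}, the parameters $(\theta,+1)$ and $(\theta+h,-1)$ produce the
same $m$ labels in coordinate $t$. By \eqref{eq:gap}, their values at $X$ differ by at least
$2\zeta$. Any function of these labels therefore misses $f^t(X)$ by at least $\zeta$ for one member
of each such pair. By Lemma~\ref{lma:shift}, it does so with prior probability at least
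\[
\tfrac12\int\min\{\mu(\theta),\mu(\theta+h)\}\,d\theta\ge\tfrac14e^{-\ell/4}.
\]
Consequently the variable
\[
S_t:=\sup_{a\in\R}\ \mathbb P\big(|f^t(X)-a|<\zeta\ \big|\ f^t(X_1),\dots,f^t(X_m)\big)
\]
satisfies $\E S_t\le1-\frac14e^{-\ell/4}$. The supremum may be taken over rational $a$, so $S_t$ is
measurable and a near-maximizer can be chosen measurably.

\emph{All coordinates.} With the inputs fixed, the coordinates are independent under the prior,
and they remain independent given all labels. The $S_t$ are independent as well. For any learning
method, the probability that all $D$ coordinates assigned to $\omega$ are predicted with error less
than $\zeta$ is thus at most
\[
\E\prod_tS_t\le\exp\big(-\tfrac14De^{-\ell/4}\big)\le0.1
\]
for large $m$. Hence $\|\hat f(X)-f(X)\|_\infty\ge\zeta$ with probability at least $1/2$, over the
prior, the sample, the method and $X$. The prior average of $\E\|\hat f-f\|_{L_2}$ is then at least
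$\zeta/2$, and \eqref{eq:size} completes the proof.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}
We use the following published facts.
\begin{enumerate}\itemsep2pt
\item[(F1)] \emph{Symmetrization and contraction} \cite[Chapters 4 and 6]{LT}. For independent
random vectors and $a\ge1$,
$\E\|\sum_i(\xi_i-\E\xi_i)\|^a\le2^a\E\|\sum_i\varepsilon_i\xi_i\|^a$. The case $a=1$ also holds for
one-sided suprema of empirical processes. For fixed vectors and real numbers $w_i$,
$\E\|\sum_i\varepsilon_iw_iv_i\|^a\le\max_i|w_i|^a\,\E\|\sum_i\varepsilon_iv_i\|^a$. For bounded
$T\subset\R^n$, $\E\sup_{t\in T}\sum_i\varepsilon_i|t_i|\le\E\sup_{t\in T}\sum_i\varepsilon_it_i$.

\item[(F2)] \emph{Kahane's inequality} \cite[Chapter 4]{LT}. For $a\ge2$, the $L_a$ norm of a
Rademacher sum in a normed space is at most $C\sqrt a$ times its $L_2$ norm. Taking $a=2+\log N$
gives
\[
\E\max_{j\le N}\Big\|\sum_i\varepsilon_iv_{ij}\Big\|^2
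\le C\log(2N)\max_{j\le N}\E\Big\|\sum_i\varepsilon_iv_{ij}\Big\|^2 .
\]

\item[(F3)] \emph{Markov's polynomial inequality.} A real polynomial $Q$ of degree at most $l$ on
an interval $I$ satisfies $\max_I|Q'|\le(2l^2/|I|)\max_I|Q|$.

\item[(F4)] \emph{Smoothness of $L_s$} \cite{Rio}. If $s\ge2$ and $Y,Y'\in L_s$ are real random
variables with $\E[Y'\mid Y]=0$, then $\|Y+Y'\|_s^2\le\|Y\|_s^2+(s-1)\|Y'\|_s^2$.

\item[(F5)] \emph{Matrix Chernoff bound} \cite[Theorem 5.1.1]{Tropp}. For independent $N\times N$
matrices with $0\preceq Y_i\preceq RI$, we have
$\E\|\sum_iY_i\|\le(e-1)\|\sum_i\E Y_i\|+R\log N$.

\item[(F6)] \emph{Uniform scalar recovery} \cite[Theorem 4.2]{ADM2}. Let $\|b\|_p\le1$,
$p<p'<1$ and $n\ge3$. There is a reconstruction map $\mathcal T$ such that, for $n$ i.i.d.\ inputs,
\[
\E\sup_{g\in\cH(b;\R)}\big\|g-\mathcal T\big((X_i,g(X_i))_{i\le n}\big)\big\|_{L_2}
\le C(p,p')\,n^{1/2-1/p'}.
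\]
\end{enumerate}

The next lemma follows the method of \cite{CDS,CCS}. We include the proof because we need weights
and a constant that is uniform in $b$.

\begin{lma}\label{lma:coef}
Let $p\in(0,1)$, $\alpha\ge1$, $B\ge1$ and $\|b\|_p\le B$. There are numbers $\beta_\nu$, determined
by $b,p,B,\alpha$, such that $\|f_\nu\|\le\beta_\nu$ for all $f\in\cH(b;\cY)$ and
$\sum_\nu u_\nu^\alpha\beta_\nu^p\le C(p,B,\alpha)$.
\end{lma}

\begin{proof}
Fix $\nu$. Let $\rho_j>1$ on the support of $\nu$ and $\rho_j=1$ elsewhere, with
$\sum_j(\rho_j-1)b_j\le2$. The corresponding polyellipse lies in $\mathcal R(b)$. Expand $f$ in
Chebyshev polynomials in the variables of the support, keeping the others fixed. By Cauchy's
estimate, the coefficient of index $\mu$ has norm at most $\prod_j2\rho_j^{-\mu_j}$, the product
being over the support. Its polynomial is orthogonal to $\Psi_\nu$ unless $\mu\ge\nu$, and has inner
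product at most $1$ in modulus otherwise. Hence
\begin{equation}\label{eq:cauchy}
\|f_\nu\|\le\prod_{j:\nu_j>0}\frac{2\rho_j^{-\nu_j}}{1-1/\rho_j}.
\end{equation}

Let $t>0$ be fixed below. Put $E=\{j:b_j>t\}$, so that $|E|\le(B/t)^p$. Write $\nu=\nu'+\nu''$ with
$\nu'$ supported on $E$ and $\nu''$ off $E$, and let $|\nu|=\sum_j\nu_j$. On the support of $\nu$
take
\[
\rho_j=1+\frac1B+\mathbf 1\{j\notin E\}\frac{\nu_j}{b_j|\nu''|}.
\]
This choice is admissible because $\|b\|_1\le B$. If $b_j=0$ for some $j$ in the support, we let
$\rho_j\to\infty$ and get $f_\nu=0$. Put $C_0=2(B+1)$. From \eqref{eq:cauchy} and
$k!\le k^k\le e^kk!$,
\[
\|f_\nu\|\le\beta_\nu:=C_0^{|E|}(1+1/B)^{-|\nu'|}\ \frac{|\nu''|!}{\nu''!}\,(eC_0b)^{\nu''}.
\]
The sum $\sum_\nu u_\nu^\alpha\beta_\nu^p$ factors into a sum over $\nu'$ and a sum over $\nu''$.
The first is a product of $|E|$ equal convergent series.

For the second, use $u_{\nu''}\le2^{|\nu''|}$. For $j\notin E$ write
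$2^{\alpha/p}eC_0b_j=y_jw_j$, where $y_j=b_j^p/(2B^p)$ and $w_j=C'b_j^{1-p}$ with
$C'=2^{1+\alpha/p}eC_0B^p$. Choose $t$ so that $C't^{1-p}\le1/2$. By H\"older's inequality and the
multinomial theorem,
\[
\sum_{\nu''}\Big(\frac{|\nu''|!}{\nu''!}y^{\nu''}\Big)^pw^{p\nu''}
\le\Big(\sum_{k\ge0}\Big(\sum_{j\notin E}y_j\Big)^k\Big)^p
\prod_{j\notin E}\big(1-w_j^{p/(1-p)}\big)^{-(1-p)} .
\]
This is bounded in terms of $p,B,\alpha$, because $\sum_jy_j\le1/2$, $w_j\le1/2$, and
$\sum_jw_j^{p/(1-p)}\le(C')^{p/(1-p)}B^p$.
\end{proof}

\begin{lma}\label{lma:hyper}
For $s\ge2$ and finitely many real numbers $c_\nu$,
\[
\Big\|\sum_\nu c_\nu\Psi_\nu\Big\|_{L_s}^2\le\sum_\nu u_\nu^{4+\log_2s}c_\nu^2 .
\]
\end{lma}

\begin{proof}
We induct on the number of variables. The claim is clear for constants. Write the polynomial as
$g=g_0+\sum_{k\ge1}g_k\,\varphi_k(x_J)$, where $x_J$ is the last variable, $\varphi_k$ is the
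normalized Legendre polynomial of degree $k$, and the $g_k$ do not depend on $x_J$. The sum over
$k\ge1$ has mean zero given the other variables. By (F4), the bound $\|\varphi_k\|_\infty\le1+k$
and the Cauchy--Schwarz inequality,
\[
\|g\|_s^2\le\|g_0\|_s^2+(s-1)\Big(\sum_{k\ge1}(1+k)\|g_k\|_s\Big)^2
\le\|g_0\|_s^2+(s-1)\sum_{k\ge1}(1+k)^4\|g_k\|_s^2 .
\]
Since $s-1\le(1+k)^{\log_2s}$ for $k\ge1$, the induction hypothesis gives the result.
\end{proof}

\end{document}
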